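\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite,hyperref}
\usepackage{algorithm,algpseudocode}
\usepackage[paper=letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Entry and Vector Sample Complexity for\\ Nearly Low-Rank Toeplitz Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of estimating a $d\times d$ Toeplitz covariance matrix $T$ to Frobenius error $\epsilon\norm{T}_F+2\norm{T-T_k}_F$, where $T_k$ is the best rank-$k$ approximation, when the same $m$ entries are read from each of $n$ samples. Lawrence, Li, Musco and Musco state that $m=\tilde O(\sqrt k)$ and $n=\tilde O(k/\epsilon^2)$ suffice for all circulant $T$. We show that this is false without a bound on the effective rank $r=(\tr T)^2/\norm{T}_F^2$, and we replace it with a sharp result that covers all Toeplitz matrices, of any rank.

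For fixed $\epsilon$, $\log^3d\le k\le d^{0.99}$ and $m\le k\le r$, the guarantee is achievable if and only if $m\gtrsim\sqrt{k\log d}$ and $nm^2\gtrsim kr\log d$. No logarithmic factor is lost in either condition. We also find the exact dependence of the second condition on $\epsilon$. For fixed $\epsilon$ and $r=O(k)$, our polynomial time algorithm reads $O(\sqrt{k\log d})$ entries from $O(k)$ samples, which improves the bounds of Lawrence et al.\ by factors of $\log^2d$ and $\log^3d$ respectively.
\end{abstract}

\section{Introduction}

Let $\mathcal D$ be a mean-zero distribution on $\R^d$ with Toeplitz covariance matrix $T=(t_{a-b})_{0\le a,b<d}$, such as the law of a stationary signal measured on a uniform grid. Given independent samples from $\mathcal D$, we want an estimate $\tilde T$ that satisfies, with probability at least $2/3$,
\begin{equation}\label{eq:goal}
\norm{T-\tilde T}_F\le\epsilon\norm{T}_F+2\norm{T-T_k}_F .
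\end{equation}
Here $T_k$ is a best rank-$k$ approximation of $T$. This guarantee was put forward by Lawrence, Li, Musco and Musco \cite{LLMM}. It suits array processing, where a few strong sources are seen against a background of full rank. As in \cite{ELMM,LLMM}, an algorithm pays for two resources.

\paragraph{Entry Sample Complexity.} Before seeing data, the algorithm picks a possibly random set $R$ of at most $m$ coordinates, and it observes each sample only on $R$. Thus $m$ counts sensors.

\paragraph{Vector Sample Complexity.} The algorithm draws $n$ samples. Thus $n$ counts snapshots.

\medskip
Our aim is to identify, up to constant factors, the pairs $(m,n)$ for which \eqref{eq:goal} is possible.

\subsection{Sampling with Sparse Rulers}

The coordinates in $R$ give access to $t_s$ for every $s$ in the difference set $R-R$, which can have order $m^2$ elements. A sparse ruler is a set of $O(\sqrt d)$ coordinates whose differences cover all lags. Eldar, Li, Musco and Musco \cite{ELMM} show that such a ruler and $\tilde O(d/\epsilon^2)$ samples give spectral error $\epsilon\norm{T}_2$. The same quadratic gain is used by random arrays in radar imaging, for targets on a known grid \cite{HRS,RHE}. Torres et al.\ \cite{TSDR} recently studied covariance fitting from $O(\sqrt d)$ random sensors experimentally.

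\subsection{Known Bounds for Low-Rank Matrices}

When $T$ is close to rank $k$, fewer sensors suffice. Qiao and Pal \cite{QP} use $O(\sqrt k)$ of them, but need separated frequencies and $\mathrm{poly}(d)$ samples. Without separation, \cite{ELMM} uses $\tilde O(k^2)$ sensors, and Musco and Sheth \cite{MS} give a sublinear time method with $\mathrm{poly}(k,\log(d/\epsilon))$ sensors and $\tilde O(k^4/\epsilon^2)$ samples. Both error bounds contain the term $(\norm{T-T_k}_2\tr T)^{1/2}$, which is at least $\norm{T-T_k}_F$ and does not shrink with $n$. Kapralov, Lawrence, Makarov, Musco and Sheth \cite{KLMMS} obtain the Frobenius tail from $\tilde O(k^2)$ exact entries of $T$, and ask for its entry and vector sample complexity in the statistical model.

The closest work is \cite{LLMM}, which introduces random ultra-sparse rulers. Its Theorem~1 and Lemma~5 assert \eqref{eq:goal} for every sub-Gaussian distribution with circulant covariance, using about $\sqrt{k\log(d/\epsilon)}\log^2(d/k)$ entries and slightly more than $k\log(d/\epsilon)\log^2(d/k)/\epsilon^2$ samples.

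That assertion needs an extra hypothesis. Lemma~\ref{lem:counter} shows that \eqref{eq:goal} forces $nm^2=\Omega(d)$, already for $k=1$ and Gaussian circulant inputs. The proof in \cite{LLMM} applies a sparse Fourier transform guarantee to a vector that is noisy exactly where the transform reads it. This vector depends on the random choices of the transform, whereas the guarantee concerns a fixed input.

\subsection{Our Contributions}

The missing parameter is the \emph{effective rank}
\[
r(T)=(\tr T)^2/\norm{T}_F^2\in[1,d].
\]
It is $O(k)$ whenever the top $k$ eigenvalues carry a constant fraction of the trace. We find the complexity of \eqref{eq:goal} for each bound $r\ge k$ on $r(T)$. The choice $r=d$ is the unrestricted problem of \cite{LLMM}.

We call $x\sim\mathcal D$ \emph{sub-Gaussian} if $\norm{u^\top x}_{L^i}\le\kappa\sqrt i\,\norm{u^\top x}_{L^2}$ for all $u\in\R^d$ and $i\ge2$. The constants $c,C$, and those in $O(\cdot)$ and $\lesssim$, depend only on $\kappa$.

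\begin{theorem}[Sharp Sample Complexity]\label{thm:main}
Let $\log^3d\le k\le d^{0.99}$, $k\le r\le d$ and $\sqrt{k/d}\le\epsilon\le1/10$. Put $\bar r=\min\{r,\epsilon^2d\}$ and let $m\le\sqrt{k\bar r}$. Consider the task of achieving \eqref{eq:goal} with probability $2/3$ whenever $r(T)\le r$.
\begin{enumerate}
\item One polynomial time algorithm does so for all sub-Gaussian $\mathcal D$ with Toeplitz covariance if
\[
m\ge C\sqrt{k\log d}\,\log^2(1/\epsilon)\qquad\text{and}\qquad nm^2\ge C\,k\bar r\log d/\epsilon^2 .
\]
\item Any algorithm that does so for all Gaussian $\mathcal D$ with circulant covariance has
\[
m\ge c\sqrt{k\log d}\qquad\text{and}\qquad nm^2\ge c\,k\bar r\log d/\epsilon^2 .
\]
\end{enumerate}
\end{theorem}

The range of $m$ includes all $m\le k$. For fixed $\epsilon$ the two parts match, so arbitrary off-grid frequencies cost only a constant factor more than circulant structure. With $r=O(k)$ and fixed $\epsilon$, we read $O(\sqrt{k\log d})$ entries from $O(k)$ samples, against order $\sqrt k\log^{5/2}d$ and more than $k\log^3d$ in \cite{LLMM}. With $r=d$, the true cost of the guarantee stated in \cite{LLMM} is $nm^2=\Theta(kd\log d)$.

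Part 1 follows from an error bound that assumes nothing about $T$ beyond its Toeplitz structure, and that also lowers the factor $2$ to $1+\gamma$.

\begin{theorem}[Toeplitz Covariance Estimation]\label{thm:upper}
Let $d\ge2$, $1\le k\le d$, $\epsilon,\gamma\in(0,1/2]$ and $L=\log(d/\epsilon)$. Suppose that
\[
C\gamma^{-2}\Big(\sqrt{kL}\,\log^2\tfrac1\epsilon+\log^2d\,\log\tfrac1\epsilon\Big)\le m\le d,\qquad n\ge CL/\epsilon^2 .
\]
There is an algorithm that reads the same $m$ entries from $n$ samples of any sub-Gaussian $\mathcal D$ with Toeplitz covariance $T$, uses $\mathrm{poly}(d,n)$ arithmetic operations, and returns a real symmetric Toeplitz $\tilde T$ of rank $O(kL/\gamma^2)$ such that, with probability at least $9/10$,
\[
\norm{T-\tilde T}_F\le(1+\gamma)\norm{T-T_k}_F+\epsilon\norm{T}_F+\frac{C\sqrt{kL}}{\gamma\,m\sqrt n}\big(\tr T+\log d\cdot\norm{T}_F\big).
\]
\end{theorem}

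We do not know whether $m$ must grow as $\epsilon\to0$, and we do not obtain sublinear running time.

\paragraph{Product Sampling for Ruler Design.}
A union of $\log d$ separate rulers, one per hash function, pays a full factor $\log d$ in sensors. We instead pair one random list $A$ of about $\sqrt{k\log d}$ coordinates with $O(\log d)$ short random lists, each of about $\sqrt{k/\log d}$ coordinates. Every pairing yields about $k$ lags, and the pairings are independent given $A$. Taking medians, we estimate a smoothed spectrum of $T$ at all frequencies, subtract its largest entries, and repeat. This locates $O(k)$ short arcs that contain the important frequencies. A regression, also on product samples, then fits $T$ on those arcs. Estimating a residual spectrum by medians is an idea from sparse Fourier transforms \cite{IK,NSW}, and fresh samples in each iteration are used as in \cite{Gross}. The main work is to control the dependence within a product sample, and the correlated noise of the sample covariance, without losing logarithms.

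\section{Random Product Rulers}\label{sec:ruler}

In Sections \ref{sec:ruler} and \ref{sec:analysis} we assume the hypotheses of Theorem~\ref{thm:upper} with $C$ large. In particular $d$ is large. We may assume $T\ne0$. Set
\[
p=\lceil\log d\rceil,\qquad q=\lceil\log_2(1/\epsilon)\rceil,\qquad h=\lceil k/\gamma^2\rceil,\qquad N=\lfloor d/3\rfloor\ge d/4,
\]
\[
\Delta=\norm{T-T_k}_F+\epsilon\norm{T}_F,\qquad\sigma=(\tr T+p\norm{T}_F)/\sqrt n .
\]
There are rounds $j=0,\dots,q+1$, of sizes $\ell_j=\big\lfloor\frac m{600}\big(\frac1q+(\frac34)^{q+1-j}\big)\big\rfloor$. Then $q+2\le d$ and
\begin{equation}\label{eq:sizes}
\ell_j\ge C_0\gamma^{-2}\big(q\sqrt{k(p+q)}+p^2\big),\qquad\ell_j\gtrsim m\,(3/4)^{q+1-j},
\end{equation}
where the constant $C_0$ can be made as large as we wish.

Let $\delta(a)=\min\{a+1,d-a\}$ be the distance from coordinate $a$ to the boundary. Put
\[
\cI=\{a:\delta(a)>\epsilon^2d\},\qquad Z=\sum_{a\in\cI}\frac1{\delta(a)}\lesssim q,\qquad\pi_a=\frac1{2|\cI|}+\frac1{2Z\delta(a)}\quad(a\in\cI).
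\]

\begin{definition}[Random Product Ruler]\label{def:ruler}
For each round $j$ draw the following lists, with all elements independent and repetitions allowed:
\begin{itemize}
\item $A_j$ of length $\ell_j$, and $B_{j,1},\dots,B_{j,40p}$ of length $\lceil\ell_j/p\rceil$ each, uniformly from $\{0,\dots,N-1\}$;
\item $A'_j$ and $B'_j$ of length $\ell_j$ each, from the distribution $(\pi_a)$.
\end{itemize}
The ruler $R$ is the union of all the sets $A_j+\{0,N,2N\}$, $B_{j,i}+N$, $A'_j$ and $B'_j$.
\end{definition}

We have $|R|\le85\sum_j\ell_j\le85\cdot7m/600\le m$. The lists $A_j,B_{j,i}$ measure a circulant matrix derived from $T$, which we now construct.

Write $e(\omega)=e^{2\pi\mathrm i\omega}$. For a finite nonnegative measure $\rho$ on $\R/\Z$, let $T(\rho)$ be the $d\times d$ positive semidefinite matrix with entries $\int e((a-b)\omega)\,d\rho(\omega)$. By the Carath\'eodory--Fej\'er (Vandermonde) decomposition, $T=T(\mu)$ for some such $\mu$. For $f\in\Z_N$ define the \emph{cell} $I_f=[\frac{f-1/2}N,\frac{f+1/2}N)$ and the weight $w_f(\rho)=N\rho(I_f)$, and put $w=w(\mu)$. Distances in $\Z_N$ and $\R/\Z$ are cyclic. Split $\Z_N$ into \emph{blocks} of $q$ consecutive indices, the last of which may be shorter.

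Let $D_M(\omega)=\sum_{a=0}^{M-1}e(a\omega)$, $N_1=\lceil N/4\rceil$ and $N_2=\lceil N/(4q)\rceil$. Our filter is
\[
G(\omega)=\frac{|D_{N_1}(\omega)|^2}{N_1}\left|\frac{D_{N_2}(\omega)}{N_2}\right|^{2q},\qquad\phi(s)=\int_0^1G(\omega)e(s\omega)\,d\omega .
\]
The sequence $\phi$ is real and even, vanishes for $|s|\ge N/2$, and satisfies $|\phi|\le\int G\le1$. For $\omega\in I_g$,
\begin{equation}\label{eq:filter}
G(\tfrac gN-\omega)\ge\frac N6,\qquad
G(\tfrac fN-\omega)\lesssim\frac N{(1+|f-g|)^2}\cdot\begin{cases}1&|f-g|\le4q,\\4^{-q}&|f-g|>4q.\end{cases}
\end{equation}
The upper bound follows from $|D_M(\omega)|\le\min\{M,1/(2|\omega|)\}$. For the lower bound, if $|\omega|\le1/(2N)$ and $M\le N$ then $|D_M(\omega)|\ge M\cos(\pi(M-1)\omega)$. Hence $G(\omega)\ge\frac N4\cos^2(\frac\pi8)\cos^{2q}(\frac\pi{8q})\ge\frac N4\cos^2(\frac\pi8)(1-\frac{\pi^2}{64})\ge\frac N6$.

\begin{definition}[Folding]
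The fold of a $d\times d$ matrix $X$ is the $N\times N$ matrix
\[
\cF(X)_{ab}=\sum_{i=0}^2\phi(a+iN-b-N)\,X_{a+iN,\,b+N},\qquad0\le a,b<N .
\]
\end{definition}

At most one term of this sum is nonzero, so $\norm{\cF(X)}_F\le\norm{X}_F$. Every $s\equiv a-b\pmod N$ with $|s|<N/2$ occurs as one of the three arguments of $\phi$. So $\cF(T)$ is circulant. Its eigenvectors are $\psi_f=N^{-1/2}(e(fa/N))_{0\le a<N}$, with eigenvalues
\[
\theta_f=\sum_s\phi(s)t_se(-fs/N)=\int G(\tfrac fN-\omega)\,d\mu(\omega).
\]
In particular $0\le w_f\le6\theta_f$ and $\norm{\theta}_2\le\norm{T}_F$.

The next lemma compares cell weights with eigenvalues. This comparison is due to Kapralov et al.\ \cite{KLMMS}, who prove it up to powers of $\log d$. We need it up to constants.

\begin{lemma}\label{lem:cells}
The following hold.
\begin{enumerate}
\item For every $\rho\ge0$, $\norm{T(\rho)}_F\lesssim\norm{w(\rho)}_2$ and $\norm{T(\rho)}_2\lesssim\norm{w(\rho)}_\infty$.
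\item $\sum_{|s|<d}t_s^2\le4\norm{T}_F^2/d$.
\item For an absolute integer constant $c_1$, some union $W$ of at most $c_1k$ blocks has $\norm{\theta_{W^c}}_2\lesssim\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\norm{T(\rho)}_F^2=\iint|D_d(\omega-\omega')|^2\,d\rho\,d\rho\lesssim\sum_{f,g}w_f(\rho)w_g(\rho)(1+|f-g|)^{-2}\lesssim\norm{w(\rho)}_2^2$. For a unit vector $u$ let $F(\omega)=\sum_au_ae(-a\omega)$. The usual large sieve estimate gives
\[
\sum_f\sup_{I_f}|F|^2\le N\int_0^1|F|^2+2\int_0^1|FF'|\le N+4\pi d .
\]
Thus $u^*T(\rho)u=\int|F|^2d\rho\lesssim\norm{w(\rho)}_\infty$, which proves the first claim.

The $2d\times2d$ Toeplitz matrix generated by $\mu$ contains each $t_s$ with $|s|<d$ at least $d$ times. Its Frobenius norm is at most $2\norm{T}_F$, because $|D_{2d}|\le2|D_d|$. This proves the second claim.

For the third, fix a large integer constant $Q$. Greedily color the indices with $w_f>0$ using $2Q$ colors, so that indices of one color are at distance at least $Q$. Fix a color class. Let $v(\omega)=(e((a-N)\omega))_{0\le a<d}$, so that $T=\int vv^*d\mu$. For $f$ in the class, let $\bar v_f$ be the $\mu$-average of $v$ on $I_f$, and let $u_f=(\phi(a-N)e(f(a-N)/N))_{0\le a<d}$. Let $\bar V$ and $U$ have these columns. Jensen's inequality gives $T\succeq\bar V\diag(w_f/N)\bar V^*$, and Parseval's identity on $\Z_N$ gives $\norm{U}_2\le\sqrt N$.

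Now $u_f^*v(\omega)=G(f/N-\omega)$. By \eqref{eq:filter}, the matrix $U^*\bar V$ has diagonal entries at least $N/6$, and its off-diagonal row and column sums are $O(N/Q^2)\le N/12$. So its least singular value is at least $N/12$, and $\bar V^*\bar V\succeq(N/144)I$. Hence the $i$th largest eigenvalue of $T$ is at least $1/144$ times the $i$th largest weight in the class.

Let $S$ contain the $k$ heaviest indices of each class. Then $|S|\le2Qk$ and $\norm{w_{S^c}}_2\lesssim\norm{T-T_k}_F$. Let $W$ be the union of the $O(k)$ blocks that come within distance $4q$ of $S$. By \eqref{eq:filter} and Young's convolution inequality, $\norm{\theta_{W^c}}_2\lesssim\norm{w_{S^c}}_2+4^{-q}\norm{w}_2\lesssim\Delta$.
\end{proof}

\section{Analysis for Toeplitz Covariance}\label{sec:analysis}

We use two concentration results as black boxes. The first is Talagrand's inequality \cite{Bousquet} applied to a Euclidean norm, with the mean bounded by the second moment. The second is due to Koltchinskii and Lounici \cite{KL}.

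\begin{theorem}[Concentration]\label{thm:conc}
For $u\ge1$, each of the following holds with probability at least $1-e^{-u}$.
\begin{enumerate}
\item Let $X_1,\dots,X_\ell$ be independent copies of $X\in\C^N$, where $\norm{X}_2\le U$ and $\E|v^*X|^2\le s^2$ for all unit $v$. Then $\norm{\frac1\ell\sum_iX_i-\E X}_2\lesssim U/\sqrt\ell+s\sqrt{u/\ell}+Uu/\ell$.
\item Let $\hat\Sigma$ be the sample covariance of $n$ independent copies of a mean-zero sub-Gaussian vector with covariance $\Sigma$, and let $b=\tr\Sigma+u\norm{\Sigma}_2$. Then $\norm{\hat\Sigma-\Sigma}_2\lesssim\sqrt{b\norm{\Sigma}_2/n}+b/n$.
\end{enumerate}
\end{theorem}

To state the algorithm, define for $z\in\R^N$, a list $A$, and a $d\times d$ matrix $H$,
\[
C_z=\sum_fz_f\psi_f\psi_f^*,\qquad\psi_f^A=\frac N{|A|}\sum_{a\in A}\psi_f(a)\be_a,\qquad\cS_j(H)=\frac1{\ell_j^2}\sum_{a\in A'_j}\sum_{b\in B'_j}\frac{H_{ab}}{\pi_a\pi_b}\be_a\be_b^\top .
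\]
Here $\be_a$ is a standard basis vector. Let $\Pi$ be the coordinate projection onto $\cI$. Then $\E\psi_f^A=\psi_f$ for uniform $A$, and $\E\cS_j(H)=\Pi H\Pi$. Algorithm~\ref{alg} uses the sample covariances only on $R\times R$, and takes $\mathrm{poly}(d,n)$ operations. If a step asks for more entries or blocks than exist, it takes all of them.

\begin{algorithm}[h]
\caption{Covariance estimation via random product ruler}\label{alg}
{\bf input}: The ruler of Definition~\ref{def:ruler}, and the sample covariances $\hat\Sigma,\hat\Sigma'$ (averages of $xx^\top$) of two independent batches of $n$ samples.\\
{\bf output}: A real symmetric Toeplitz matrix $\tilde T$.
\begin{algorithmic}[1]
\State $z^{(0)}:=0$. Let $K_0:=p$, and $K_j:=c_1kq+p$ for $j\ge1$.
\For{$j=0,\dots,q+1$}
\State $y^{(j)}_f:=z^{(j)}_f+\operatorname{median}_{i\le40p}\operatorname{Re}\big[(\psi_f^{A_j})^*\big(\cF(\hat\Sigma)-C_{z^{(j)}}\big)\psi_f^{B_{j,i}}\big]$ for all $f\in\Z_N$.
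\State Form $z^{(j+1)}$ from $y^{(j)}$ by zeroing all but the $2K_j$ entries of largest magnitude.
\EndFor
\State Select the $c_1k+h$ blocks on which $\max_f|y_f^{(q+1)}|$ is largest. The cells of each selected block form an arc; let $\Omega$ be the set of midpoints of these arcs.
\State Let $\mathcal U$ be the complex span of the sequences $s\mapsto s^ie(s\omega)$ with $\omega\in\Omega$ and $0\le i<70(p+q)$.
\State Let $\cP$ be the Frobenius-orthogonal projection onto $V:=\{(u(a-b))_{0\le a,b<d}:u\in\mathcal U\}$.
\State $X_0:=0$. For $j=0,\dots,q+1$ let $X_{j+1}:=\cP\big(\Pi X_j\Pi+\cS_j(\hat\Sigma'-X_j)\big)$.
\State \Return $\tilde T:=\operatorname{Re}(X_{q+2}+X_{q+2}^\top)/2$.
\end{algorithmic}
\end{algorithm}

\subsection{Locating the Frequencies}

Let $E=\cF(\hat\Sigma-T)$. The error of a product sample is governed by the norm
\[
\norm{M}_\star=\sqrt N\max_a\norm{M^*\be_a}_2+\sqrt p\,\norm{M}_2 .
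\]
On circulants it equals $\norm{C_\nu}_\star=\Phi(\nu):=\norm{\nu}_2+\sqrt p\,\norm{\nu}_\infty$. We begin with the statistical noise.

\begin{lemma}\label{lem:noise}
With probability at least $1-d^{-3}$, $\norm{E}_\star\lesssim\sigma$. Moreover, there are numbers $\lambda_f\ge0$ with $\norm{\lambda}_2\le\norm{T}_F$ such that for all $a$ and $f$,
\[
\norm{\psi_f^*E\psi_f}_{L^4}\lesssim\lambda_f/\sqrt n,\qquad\norm{(E\psi_f)_a}_{L^4}+\norm{(E^*\psi_f)_a}_{L^4}\lesssim\sqrt{t_0\lambda_f/n}.
\]
\end{lemma}

\begin{proof}
Define $N\times d$ matrices by $(Y_\omega x)_a=\sum_{i=0}^2x_{a+iN}e((a+iN)\omega)$ and $(Y'_\omega x)_b=x_{b+N}e((b+N)\omega)$. Then
\begin{equation}\label{eq:fold}
\cF(X)=\int_0^1G(\omega)\,Y_\omega X(Y'_\omega)^*\,d\omega .
\end{equation}
So folding increases the spectral norm by a factor at most $\sqrt3$. By its definition, the same is true of the largest row norm.

Let $\Lambda=\norm{T}_2+\tr T/p$. For each $a$, the vector $(\sqrt{\Lambda/t_0}\,x_a,\,x)\in\R^{d+1}$ is a linear image of $x$, so it is sub-Gaussian. Its covariance has norm at most $2\Lambda$ and trace at most $2p\Lambda$. Apply Theorem~\ref{thm:conc}(2) with $u=4p$, and recall $n\ge p$. With probability $1-d^{-3}$, all $d$ of these sample covariances have spectral error $O(\Lambda\sqrt{p/n})$. Passing to submatrices,
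\[
\norm{\hat\Sigma-T}_2\lesssim\Lambda\sqrt{p/n},\qquad\max_a\norm{(\hat\Sigma-T)\be_a}_2\lesssim\sqrt{t_0\Lambda p/n}.
\]
Since $Nt_0\le\tr T\le p\Lambda$, we get $\norm{E}_\star\lesssim p\Lambda/\sqrt n\le\sigma$.

For fixed $u,v$, apply Minkowski's and H\"older's inequalities to \eqref{eq:fold}, and use that the $L^8$ and $L^2$ norms of linear forms in $x$ are comparable. This gives
\[
\norm{u^*\cF(xx^\top)v}_{L^4}^2\lesssim\int G(\omega)\,\E|u^*Y_\omega x|^2d\omega\cdot\int G(\omega)\,\E|v^*Y'_\omega x|^2d\omega .
\]
Each integral is at most $9t_0$ if its test vector is $\be_a$, and at most $9\lambda_f$ if it is $\psi_f$, where
\[
\lambda_f:=\int\frac{G(\omega)}N\,\E\Big|\sum_{a=0}^{N-1}x_ae\big(a(\omega-\tfrac fN)\big)\Big|^2d\omega=\sum_s\Big(1-\frac{|s|}N\Big)\phi(s)t_se(-fs/N).
\]
Parseval's identity gives $\norm{\lambda}_2\le\norm{\theta}_2\le\norm{T}_F$. Finally, centering and averaging $n$ independent copies multiplies an $L^4$ norm by $O(1/\sqrt n)$.
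\end{proof}

The noise is larger at strong frequencies, so a uniform bound on it would be wasteful. The next lemma splits the error of one round into a uniform part and a part with small Euclidean norm.

\begin{lemma}\label{lem:round}
For each round $j$ there is a random vector $\zeta^{(j)}\ge0$ with $\E\norm{\zeta^{(j)}}_2^2\lesssim\frac pn\norm{T}_F^2$ such that, with probability at least $1-d^{-4}$,
\[
|y^{(j)}_f-\theta_f|\le O\Big(\frac{\sqrt p}{\ell_j}\Big)\cdot\big(\Phi(\theta-z^{(j)})+\norm{E}_\star+\sigma\big)+\zeta^{(j)}_f\qquad\text{for all }f .
\]
\end{lemma}

\begin{proof}
Drop the index $j$, and condition on the samples and the earlier rounds. Let $\nu=\theta-z$, $M=\cF(\hat\Sigma)-C_z=C_\nu+E$ and $\alpha_f=\psi_f^A$.

The vector $M^*\alpha_f$ is an average of $\ell$ independent copies of $X=N\psi_f(a)M^*\be_a$, with $a$ uniform. We have $\norm{X}_2=\sqrt N\norm{M^*\be_a}_2$ and $\E|v^*X|^2=\norm{Mv}_2^2$. As $\ell\ge p^2$, Theorem~\ref{thm:conc}(1) with $u=5p$ shows that, except with probability $d^{-5}$,
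\begin{equation}\label{eq:A}
\norm{M^*(\alpha_f-\psi_f)}_2\lesssim\norm{M}_\star/\sqrt\ell .
\end{equation}

Now fix $A$ as well. Since $\alpha_f^*\psi_f=1$, the variable $\alpha_f^*M\psi_f^{B_i}$ has mean $\nu_f+\alpha_f^*E\psi_f$. Its variance is
\[
\frac1{|B_i|}\norm{(I-\psi_f\psi_f^*)M^*\alpha_f}_2^2\le\frac p\ell\big(\norm{M^*(\alpha_f-\psi_f)}_2+\norm{E^*\psi_f}_2\big)^2,
\]
because $I-\psi_f\psi_f^*$ annihilates $C_\nu\psi_f$. The $40p$ variables are independent, and each is within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality a majority are, except with probability $e^{-5p}$. With \eqref{eq:A} and a union bound over $f$, we obtain with probability $1-d^{-4}$
\[
|y_f-\theta_f|\le O(\sqrt p/\ell)\norm{M}_\star+\xi_f,\qquad\xi_f:=|\alpha_f^*E\psi_f|+2\sqrt{p/\ell}\,\norm{E^*\psi_f}_2 .
\]

We bound $\xi_f$ over the joint randomness of the samples and $A$. Given the samples, $(\alpha_f-\psi_f)^*E\psi_f$ is an average of $\ell$ independent centered copies of $N\overline{\psi_f(a)}(E\psi_f)_a$. By Lemma~\ref{lem:noise} its $L^4$ norm is $O(\sqrt{\lambda_f\tr T/(\ell n)})$. The same lemma bounds the $L^4$ norm of $\norm{E^*\psi_f}_2$ by $O(\sqrt{\lambda_f\tr T/n})$. Hence
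\[
\norm{\xi_f}_{L^4}\lesssim\sqrt{p/n}\,\big(\lambda_f+\sqrt{\lambda_f\tr T/\ell}\big).
\]
Let $\tau_0=\sqrt{p/n}\,\tr T/\ell\le\sigma\sqrt p/\ell$ and $\zeta_f=\max\{\xi_f-\tau_0,0\}$. If $\lambda_f\ge\tr T/\ell$, use $\zeta_f^2\le\xi_f^2$. Otherwise use $\zeta_f^2\le\xi_f^4/\tau_0^2$. In both cases $\E\zeta_f^2\lesssim(p/n)\lambda_f^2$, and we sum over $f$.
\end{proof}

\begin{lemma}\label{lem:locate}
With probability at least $0.95$,
\[
\norm{T-\cP T}_F\le\norm{T-T_k}_F+O\big(\gamma\Delta+\epsilon\norm{T}_F+\sigma\sqrt{kp}/m\big).
\]
\end{lemma}

\begin{proof}
With probability $0.95$ we have $\norm{E}_\star\lesssim\sigma$, the bound of Lemma~\ref{lem:round} in every round, and, by Markov's inequality,
\begin{equation}\label{eq:zeta}
\sum_{j=0}^{q+1}2^{j-q}\norm{\zeta^{(j)}}_2\lesssim\sqrt{p/n}\,\norm{T}_F\le\min\{\epsilon\norm{T}_F,\ \sigma/\sqrt p\}.
\end{equation}
Work on this event. Writing $\Phi_j=\Phi(\theta-z^{(j)})$, we have $|y^{(j)}_f-\theta_f|\le\tau_j+\zeta_f^{(j)}$ with $\tau_j\lesssim\sqrt p\,(\Phi_j+\sigma)/\ell_j$.

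\emph{One thresholding step.} Suppose $|y_f-\theta_f|\le\tau+\zeta_f$ for all $f$, and let $z$ keep the $2K$ largest entries of $y$, where $K\ge p$. Let $W'$ be any set of at most $K$ indices, and put $\eta=\norm{\theta_{(W')^c}}_2+\norm{\zeta}_2$. If any index is discarded, then at least $K$ kept indices lie outside $W'$. One of these has $\theta_f+\zeta_f\le\eta/\sqrt K$, so every discarded index has $|y_f|\le\tau+\eta/\sqrt K$. Consequently
\[
|\theta_f-z_f|\le2\tau+\eta/\sqrt K+\zeta_f\qquad\text{for all }f .
\]
At most $3K$ indices are kept or lie in $W'$, and $\theta-z=\theta$ on the others. Therefore
\begin{equation}\label{eq:threshold}
\Phi(\theta-z)\lesssim\sqrt K\,\tau+\norm{\theta_{(W')^c}}_2+\sqrt p\,\norm{\zeta}_2 .
\end{equation}

\emph{Iteration.} Initially $\Phi_0\le2\sqrt p\,\norm{T}_F$. Round $0$ removes the factor $\sqrt p$: by \eqref{eq:threshold} with $K=p$ and $W'=\emptyset$, and since $\ell_0\ge p^2$,
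\[
\Phi_1\lesssim\norm{T}_F+\sigma+\sqrt p\,\norm{\zeta^{(0)}}_2 .
\]
For $1\le j\le q$ take $W'=W$ from Lemma~\ref{lem:cells}. By \eqref{eq:sizes}, $\sqrt{K_jp}/\ell_j=O(1/C_0)$, so
\[
\Phi_{j+1}\le\tfrac12\Phi_j+O\big(\Delta+\sigma+\sqrt p\,\norm{\zeta^{(j)}}_2\big).
\]
Using \eqref{eq:zeta} and $2^{-q}\le\epsilon$, we conclude that $\Phi_{q+1}\lesssim\Delta+\sigma$.

\emph{Block selection.} In the last round, then, $\tau\lesssim\sqrt p\,(\Delta+\sigma)/m$, $\norm{\zeta}_2\lesssim\epsilon\norm{T}_F$, and $\eta:=\norm{\theta_{W^c}}_2+\norm{\zeta}_2\lesssim\Delta$. If some block is not selected, then at least $h$ selected blocks are disjoint from $W$. On one of them $\max_f|y_f|\le\tau+\eta/\sqrt h$. So every index $f$ in an unselected block has
\[
w_f\le6\theta_f\le\tau'+6\zeta_f,\qquad\tau':=12\tau+6\eta/\sqrt h .
\]
By scaling within each cell, split the restriction of $\mu$ to the unselected cells as $\mu'+\mu''$, with $\mu',\mu''\ge0$, $w(\mu')\le\tau'$ and $w(\mu'')\le6\zeta$. As observed in \cite{KLMMS}, the relation $0\preceq T(\mu')\preceq T$ bounds the eigenvalues of $T(\mu')$ beyond the $k$th by those of $T$. With Lemma~\ref{lem:cells}(1),
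\begin{align*}
\norm{T(\mu'+\mu'')}_F&\le\norm{T-T_k}_F+\sqrt k\,\norm{T(\mu')}_2+\norm{T(\mu'')}_F\\
&\le\norm{T-T_k}_F+O\big(\sqrt k\,\tau'+\epsilon\norm{T}_F\big).
\end{align*}
Since $\sqrt{kp}/m\le\gamma$ and $k/h\le\gamma^2$, we have $\sqrt k\,\tau'\lesssim\gamma\Delta+\sigma\sqrt{kp}/m$.

It remains to approximate the selected part of $\mu$ within $V$, which we do by Taylor expansion as in \cite{KLMMS}. If $\omega$ lies in a selected arc with midpoint $\omega_0$ and $|s|<d$, then $|2\pi s(\omega-\omega_0)|\le4\pi q$. The first $J=70(p+q)$ terms of the series for $e(s(\omega-\omega_0))$ leave an error at most $(4\pi q)^J/J!\le2^{-J}$. Integrating against $\mu$ gives a matrix in $V$ whose Frobenius distance from $T(\mu-\mu'-\mu'')$ is at most $2^{-J}dt_0\le2^{-J}\sqrt d\,\norm{T}_F\le\epsilon\norm{T}_F$.
\end{proof}

\subsection{Fitting the Covariance}

Condition on the space $V$. It is independent of $\hat\Sigma'$ and of the lists $A'_j,B'_j$. Its dimension, and that of $\mathcal U$, is at most
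\[
K_V:=70(p+q)(c_1k+h)\lesssim kL/\gamma^2 .
\]

\begin{lemma}\label{lem:fit}
For each round $j$ and each fixed $H\in\C^{d\times d}$,
\begin{align}
\E\norm{\cP(\cS_j(H)-\Pi H\Pi)}_F^2&\le\gamma^2\norm{H}_F^2,\label{eq:contract}\\
\E\norm{\cP\cS_j(\hat\Sigma'-T)}_F^2&\lesssim\frac{K_V(\tr T)^2}{\ell_j^2\,n}+\frac qn\norm{T}_F^2 .\label{eq:fitnoise}
\end{align}
\end{lemma}

\begin{proof}
Drop the index $j$. Two of the $\ell^2$ terms of $\cS(H)$ are independent unless they share a draw from $A'$ or from $B'$. Expanding the variance according to the shared draws gives
\begin{multline}\label{eq:variance}
\E\norm{\cP(\cS(H)-\Pi H\Pi)}_F^2\le\frac1{\ell^2}\sum_{a,b\in\cI}\frac{|H_{ab}|^2\norm{\cP(\be_a\be_b^\top)}_F^2}{\pi_a\pi_b}\\
+\frac1\ell\sum_{a\in\cI}\frac{\norm{\cP(\be_a\be_a^\top H\Pi)}_F^2}{\pi_a}+\frac1\ell\sum_{b\in\cI}\frac{\norm{\cP(\Pi H\be_b\be_b^\top)}_F^2}{\pi_b}.
\end{multline}
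The last two sums are bounded in the same way, so we discuss only the first of them. We claim that
\begin{equation}\label{eq:leverage}
\norm{\cP(\be_av^\top)}_F^2\le\frac{\norm{v}_2^2}{\delta(a)},\qquad\norm{\cP(\be_a\be_b^\top)}_F^2\le\frac{4K_V}{\delta(a)\delta(b)} .
\end{equation}
Note that $d-|a-b|\ge\max\{\delta(a),\delta(b)\}$. The projection of $\be_av^\top$ onto the space of all Toeplitz matrices, which contains $V$, has squared norm $\sum_b|v_b|^2/(d-|a-b|)$. This gives the first bound.

The second is the standard shift argument for Fourier-sparse leverage scores (see \cite{CP,ELMM}). Let $s=a-b$ and $g=\lceil(d-|s|)/2\rceil$. The projection onto the restrictions of $\mathcal U$ to $\{0,\dots,g-1\}$ has trace at most $K_V$, so one of its diagonal entries is at most $K_V/g$. Since $\mathcal U$ is shift invariant, we may move that position to $s$. Thus every $u\in\mathcal U$ satisfies
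\[
|u(s)|^2\le\frac{K_V}g\sum_{|s'-s|<g}|u(s')|^2\le\frac{4K_V}{(d-|s|)^2}\sum_{|s'|<d}(d-|s'|)|u(s')|^2 .
\]
The last sum is the squared Frobenius norm of the Toeplitz matrix of $u$, so \eqref{eq:leverage} follows.

As $\pi_a\ge1/(2Z\delta(a))$, the right side of \eqref{eq:variance} is at most $(16Z^2K_V/\ell^2+4Z/\ell)\norm{H}_F^2$. By \eqref{eq:sizes}, this proves \eqref{eq:contract}.

The samples are independent, so the left side of \eqref{eq:fitnoise} is at most $\frac1n\E\norm{\cP\cS(xx^\top)}_F^2$. Apply \eqref{eq:variance} to $H=xx^\top$, this time with $\pi_a\ge1/(2d)$, and take expectations over $x$. We use that $\E|FF'|^2\lesssim\E|F|^2\,\E|F'|^2$ for linear forms $F,F'$ in $x$. Since $\sum_{a,b}\norm{\cP(\be_a\be_b^\top)}_F^2=\dim V$, the first term is $O(K_V(\tr T)^2/\ell^2)$.

For the second term, define a real positive semidefinite matrix $Q$ by $v^\top Qv=\sum_{a\in\cI}\norm{\cP(\be_av^\top\Pi)}_F^2$ for $v\in\R^d$. Then $\tr Q\le K_V$, and $\norm{Q}_2\le Z$ by \eqref{eq:leverage}. The term is at most a constant times
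\[
\frac{\tr T}\ell\tr(TQ)\le\frac{\tr T}\ell\sqrt{ZK_V}\,\norm{T}_F\le\frac{K_V(\tr T)^2}{\ell^2}+Z\norm{T}_F^2 .
\]

We must still add the contribution of the mean $\cP(\Pi xx^\top\Pi)$. Let $c_s=\sum_{a,\,a+s\in\cI}x_ax_{a+s}$. Projecting onto all Toeplitz matrices gives $\norm{\cP(\Pi xx^\top\Pi)}_F^2\le2\sum_{s=0}^{d-1}c_s^2/(d-s)$. Let $g<2d$ be a power of two. For $g/2<d-s\le g$, the number $c_s$ is a cross-correlation of the restrictions of $x$ to the intervals $\cI\cap[0,g)$ and $\cI\cap[d-g,d)$. Let $F_1(\omega),F_2(\omega)$ be the Fourier transforms of these restrictions. The Fourier coefficient of $\E|F_i(\omega)|^2$ at lag $s$ has magnitude at most $g|t_s|$. By Parseval, Cauchy--Schwarz and Lemma~\ref{lem:cells}(2),
\[
\E\sum_{g/2<d-s\le g}\frac{c_s^2}{d-s}\lesssim\frac1g\int_0^1\E|F_1|^2\,\E|F_2|^2\le g\sum_{|s|<d}t_s^2\le\frac{4g}d\norm{T}_F^2 .
\]
The sum over $g$ is $O(\norm{T}_F^2)$, which completes the proof of \eqref{eq:fitnoise}.
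\end{proof}

We can now prove the upper bounds.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $X_*=\cP(\Pi T\Pi)$. At most $2\epsilon^2d$ coordinates lie outside $\cI$, so Lemma~\ref{lem:cells}(2) gives $\norm{T-\Pi T\Pi}_F\le4\epsilon\norm{T}_F$. Hence
\begin{equation}\label{eq:star}
\norm{T-X_*}_F\le\norm{T-\cP T}_F+4\epsilon\norm{T}_F .
\end{equation}
The matrix $H_j=T-X_j$ is independent of $A'_j$ and $B'_j$, and
\[
X_{j+1}-X_*=\cP\big(\cS_j(H_j)-\Pi H_j\Pi\big)+\cP\cS_j(\hat\Sigma'-T).
\]
Let $b_j=\E\norm{X_j-X_*}_F$, conditionally on $V$. Then $b_0\le\norm{T}_F$. By Lemma~\ref{lem:fit} and $n\ge q/\epsilon^2$,
\[
b_{j+1}\le\gamma b_j+\gamma\norm{T-X_*}_F+O\Big(\frac{\sqrt{K_V}\tr T}{\ell_j\sqrt n}+\epsilon\norm{T}_F\Big).
\]
We have $\gamma\le1/2$, and $\sum_j2^{-(q+1-j)}/\ell_j\lesssim1/m$ by \eqref{eq:sizes}. Therefore
\[
b_{q+2}\lesssim\gamma\norm{T-X_*}_F+\epsilon\norm{T}_F+\frac{\sqrt{K_V}\tr T}{m\sqrt n}.
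\]
With probability $0.95$, $\norm{X_{q+2}-X_*}_F\le20b_{q+2}$. Passing to the real symmetric part does not increase the distance to $T$. Combining this with \eqref{eq:star} and Lemma~\ref{lem:locate}, with probability $0.9$,
\[
\norm{T-\tilde T}_F\le(1+O(\gamma))\norm{T-T_k}_F+O(\epsilon)\norm{T}_F+O\Big(\frac{\sqrt{kL}}{\gamma m}\,\sigma\Big).
\]
Every column of a matrix in $V$ is the restriction of a sequence in $\mathcal U$ to $\{0,\dots,d-1\}$. So $X_{q+2}$ has rank at most $K_V$, and $\tilde T$ has rank at most $4K_V$. The theorem follows by running Algorithm~\ref{alg} on two batches of $\lfloor n/2\rfloor$ samples, with $\gamma$ and $\epsilon$ divided by a suitable constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Here $k\le\bar r\le d$, $\log(d/\epsilon)\le2\log d$ and $\log^2d\le\sqrt{k\log d}$. From $m^2\le k\bar r$ we get $m\le d$ and $n\ge C\log d/\epsilon^2$. So Theorem~\ref{thm:upper} applies with accuracy $\epsilon/2$ and $\gamma=1/2$. With $\Delta=\norm{T-T_k}_F+\epsilon\norm{T}_F$, we have both
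\[
\tr T\le\sqrt r\,\Delta/\epsilon\qquad\text{and}\qquad\tr T\le\sqrt k\,\norm{T}_F+\sqrt d\,\norm{T-T_k}_F\le\sqrt d\,\Delta .
\]
Also $\log d\le\sqrt{\bar r}$. Thus $\tr T+\log d\cdot\norm{T}_F\le2\sqrt{\bar r}\,\Delta/\epsilon$. If $nm^2\ge Ck\bar r\log d/\epsilon^2$ with $C$ large enough, the last term in Theorem~\ref{thm:upper} is at most $\Delta/2$. This gives \eqref{eq:goal}.
\end{proof}

\section{Lower Bounds for Circulant Covariance}

All distributions in this section are Gaussian. If $\Sigma_0,\Sigma_1\succeq\lambda I$, then
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathcal N(0,\Sigma_1)\,\|\,\mathcal N(0,\Sigma_0)\big)\le\norm{\Sigma_1-\Sigma_0}_F^2/(2\lambda^2),
\end{equation}
because the divergences in the two directions sum to $\frac12\tr\big(\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\big)$. We start with the counterexample to \cite[Theorem 1]{LLMM}.

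\begin{lemma}\label{lem:counter}
Let $k\ge1$ and $\epsilon\le1/2$. An algorithm that achieves \eqref{eq:goal} with probability $2/3$ for all circulant $T$ has $nm^2\ge d/324$.
\end{lemma}

\begin{proof}
The matrices $I$ and $I+\frac{12}{\sqrt d}\mathbf 1\mathbf 1^\top$ are at Frobenius distance $12\sqrt d$. Both have rank-$k$ tail at most $\sqrt d$, so \eqref{eq:goal} allows errors of at most $2.5\sqrt d$ and $8.5\sqrt d$. The algorithm therefore distinguishes them, and its observations in the two cases are at total variation distance at least $1/3$. By Pinsker's inequality and \eqref{eq:kl}, $2/9\le72nm^2/d$.
\end{proof}

The next theorem contains part 2 of Theorem~\ref{thm:main}, whose hypotheses give $8\le k\le d/100$ and $\log(d/k)\ge0.01\log d$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $8\le k\le d/100$, $k\le r\le d$, $0<\epsilon\le1/10$ and $\bar r=\min\{r,\epsilon^2d\}$. Suppose an algorithm achieves \eqref{eq:goal} with probability $2/3$ for all circulant $T$ with $r(T)\le r$. Then
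\[
nm^2\gtrsim k\bar r\log(d/k)/\epsilon^2,\qquad\text{and, however large $n$ is,}\qquad m^2\gtrsim k\log(d/k).
\]
\end{theorem}

Both bounds use the same random frequencies. Let $s=\lfloor k/8\rfloor$. In $\{1,\dots,\lfloor(d-1)/2\rfloor\}$ fix $s$ disjoint groups of size $g=\lfloor\lfloor(d-1)/2\rfloor/s\rfloor$. Then $g\ge256$ and $s\log g\gtrsim k\log(d/k)$. Let $S$ consist of one independent uniform element from each group, and let
\[
(P_S)_{ab}=\frac2d\sum_{f\in S}\cos\frac{2\pi f(a-b)}d .
\]
This is a circulant projection of rank $2s$.

\begin{lemma}\label{lem:fano}
If a random matrix $\hat P$ satisfies $\norm{\hat P-P_S}_F\le\sqrt s/2$ with probability at least $1/2$, then the mutual information $I(S;\hat P)$ is at least $\frac s8\log g$.
\end{lemma}

\begin{proof}
Choose $\hat S$ with $P_{\hat S}$ nearest to $\hat P$. The quantity $\norm{P_S-P_{\hat S}}_F^2$ is four times the number of groups in which $S$ and $\hat S$ differ. So with probability at least $1/2$ they differ in at most $s/4$ groups. If they were independent, this event would have probability at most $2^sg^{s/4}/g^s\le g^{-s/2}$. By data processing, $I(S;\hat P)\ge\frac s4\log g-\log2\ge\frac s8\log g$.
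\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $U$ be the algorithm's random seed, which determines $R$. A subscript $R$ denotes a principal submatrix.

\emph{Vector samples.} Let
\[
T=I+\frac\alpha d\mathbf 1\mathbf 1^\top+\beta P_S,\qquad\alpha=\frac{3d}{\sqrt r},\qquad\beta\sqrt s=4(3\sqrt d+\epsilon\alpha)\le\frac{24\epsilon d}{\sqrt{\bar r}} .
\]
The matrix $T-I$ is positive semidefinite of rank $2s+1\le3k/8$, and $\norm{T}_F\ge\alpha$. Hence
\[
\tr T\le d+\sqrt{3k/8}\,\norm{T}_F\le\big(\tfrac13+\sqrt{3/8}\big)\sqrt r\,\norm{T}_F\le\sqrt r\,\norm{T}_F ,
\]
so $r(T)\le r$. Also $\norm{T-T_k}_F\le\sqrt d$. The error allowed by \eqref{eq:goal} is thus at most $3\sqrt d+\epsilon\alpha+\epsilon\beta\sqrt{2s}\le\beta\sqrt s/2$. So Lemma~\ref{lem:fano} applies to $\hat P=(\tilde T-I-\frac\alpha d\mathbf 1\mathbf 1^\top)/\beta$.

Given $U$, the information about $S$ in the observations is at most their average divergence from any fixed law. Take that law to be $\mathcal N(0,(\E T)_R)^{\otimes n}$. Each entry of $P_S$ has variance at most $4s/d^2$, so \eqref{eq:kl} gives
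\[
\frac s8\log g\le\frac n2\cdot m^2\beta^2\cdot\frac{4s}{d^2}\le\frac{1152\,nm^2\epsilon^2}{\bar r}.
\]
This is the first bound.

\emph{Entries.} We adapt the superposition argument of Do Ba, Indyk, Price and Woodruff \cite{DIPW}. Let $\rho=1/20$, let $J$ be any positive integer, and let $S_1,\dots,S_J$ be independent copies of $S$. Put $\lambda=\rho^{J+1}/d$ and
\[
T^{(j)}=\lambda I+\sum_{i=j}^J\rho^iP_{S_i}\qquad(1\le j\le J).
\]
Summing geometric series gives
\[
\tr T^{(j)}\le\tfrac{20}{19}\,2s\rho^j,\qquad\norm{T^{(j)}}_F\ge\rho^j\sqrt{2s},\qquad\norm{T^{(j)}-\rho^jP_{S_j}}_F\le\tfrac1{19}\rho^j\sqrt{2s}.
\]
So $r(T^{(j)})\le k$. Moreover, an estimate of $T^{(j)}$ that satisfies \eqref{eq:goal} is within $\frac5{19}\rho^j\sqrt{2s}\le\rho^j\sqrt s/2$ of $\rho^jP_{S_j}$.

Let $Y$ be $T^{(1)}_R$ with its entries rounded to the nearest multiple of $\eta=\lambda/(10m\sqrt n)$. These entries lie in $[-1,1]$ before rounding, so the entropy $H(Y\mid U)$ is at most $m^2\log(3/\eta)$. From $U$, $Y$ and $S_1,\dots,S_{j-1}$ one can form $\Sigma=Y-\sum_{i<j}\rho^i(P_{S_i})_R$. It satisfies $\norm{\Sigma-T^{(j)}_R}_F\le\lambda/(20\sqrt n)$, and hence $\Sigma\succeq\frac\lambda2I$. By \eqref{eq:kl} and Pinsker's inequality, $n$ samples from $\mathcal N(0,\Sigma)$ are within total variation distance $1/20$ of $n$ samples from $\mathcal N(0,T^{(j)}_R)$.

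Run the algorithm with seed $U$ on samples simulated from $\mathcal N(0,\Sigma)$, and divide its output by $\rho^j$. The result is within $\sqrt s/2$ of $P_{S_j}$ with probability at least $2/3-1/20\ge1/2$. Since $S_j$ is independent of $(U,S_1,\dots,S_{j-1})$, Lemma~\ref{lem:fano} gives $I(S_j;Y\mid U,S_1,\dots,S_{j-1})\ge\frac s8\log g$. By the chain rule,
\[
J\cdot\frac s8\log g\le H(Y\mid U)\le m^2\big((J+1)\log20+\log(30dm\sqrt n)\big).
\]
Dividing by $J$ and letting $J\to\infty$ yields $m^2\ge s\log g/(8\log20)$.
\end{proof}

\end{document}
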